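# Aggregated Expectile Regression at All Levels by a Single Conditional Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best estimator of a conditional expectile often changes with the level. Aggregates built level by level, however, can cross and need not be the expectiles of any distribution. We construct one conditional distribution whose expectiles match the best candidate at every level in $(0,1)$ simultaneously. The oracle inequality has leading constant one, a fast rate and exponential deviation bounds, and it requires only bounded conditional second moments. Lower bounds show that the remainder has the optimal order jointly in the sample size, the number of candidates and the level. The usual remedies for crossing can instead lose a constant, however large the sample. A simple version of the method also applies to quantile regression.

**Keywords:** Crossing, Expectile regression, Minimax lower bound, Model aggregation, Oracle inequality.

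## 1 Introduction

For $\tau\in(0,1)$, put $\psi_\tau(u)=|\tau-I(u<0)|u$ and $\Psi_\tau(u)=u\psi_\tau(u)$. The $\tau$th expectile $e_\tau(P)$ of a distribution $P$ with finite mean is the root of $a\mapsto\mathbb E_P\psi_\tau(Y-a)$ (Newey and Powell, 1987). Expectile regression estimates this quantity conditionally on covariates $X$. An estimate $g$ is judged by its prediction risk $R_\tau(g)=\mathbb E\Psi_\tau(Y-g(X))$. Many levels are usually fitted together, because the aim is to describe the conditional distribution.

Gu and Zou (2019), building on Yang (2001) and Catoni (2004), proved that their exponentially weighted aggregate, AEREW, does nearly as well as the best candidate estimator at one fixed level. In all three of their numerical studies the best candidate changes with the level. They give this as a reason to aggregate when several levels are examined together.

Separate aggregates, however, need not describe a distribution. They can cross even when no candidate does. Nor is it enough to remove the crossings. For example, a nonconstant curve with a flat piece is not the expectile curve of any distribution.

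The same difficulty arises for quantiles, where level-dependent weights have been used by Berrisch and Ziel (2023) and Fakoor et al. (2023). The standard repairs are sorting and isotonic regression. Their guarantees concern an error measured over all levels together (Chernozhukov et al., 2010; Fakoor et al., 2023). They can pass error from a poorly estimated level to a well estimated one, and so destroy the oracle inequality there.

We show that no level has to be sacrificed. Write $c_\tau=\min(\tau,1-\tau)$. From $M$ candidates and $N$ validation observations we construct a conditional distribution whose expectiles $\hat e_\tau$ satisfy, with probability at least $1-\delta$ and for all $\tau$ at once,

$$
R_\tau(\hat e_\tau)\le\min_{j\le M}R_\tau(f_{j,\tau})+CA_\tau^2\left[\min\left\{c_\tau,\frac{\log(M+Nc_\tau)}N\right\}+\frac{\log(2/\delta)}N\right].\tag{1}
$$

Here $A_\tau$ is the scale of the response at level $\tau$, and $C$ is an absolute constant. At fixed confidence and for $c_\tau\ge1/N$, the order of this remainder cannot be improved, even by estimators that are allowed to cross. Thus, for simultaneous guarantees, requiring a genuine distribution costs only a constant factor.

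Optimal aggregation for a single loss is well understood (Tsybakov, 2003; Lecué and Rigollet, 2014; Wintenberger, 2017; Høgsgaard et al., 2026). The closest earlier work on several losses is that of Chernov and Vovk (2009), who control cumulative regret under several proper mixable losses for binary outcomes. We borrow their idea of weighting pairs of a loss and an expert, and of forecasting so that the total weight cannot grow. Omniprediction (Gopalan et al., 2022; Okoroafor et al., 2025) covers much larger families of bounded losses, at rates of order $N^{-1/2}$ at best. To our knowledge, no earlier method gives a fast oracle inequality at every expectile level while avoiding crossings, even for bounded responses.

Section 2 presents the estimator, its oracle inequalities and the lower bounds. Section 3 examines the usual remedies for crossing and treats quantiles. All proofs are in the appendix.

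## 2 Simultaneous Aggregation of Expectile Regressions

### 2.1 Setup and notation

The candidates are fitted on a training sample, on which we condition throughout. They are therefore fixed measurable functions. The validation observations $(X_i,Y_i)$, $1\le i\le N$, are independent copies of $(X,Y)$. Let $e_\tau(x)$ be the true conditional expectile, and let $\|\cdot\|$ be the $L^2$ norm under the law of $X$. Since $2c_\tau\le\Psi_\tau''\le2(1-c_\tau)$ almost everywhere,

$$
c_\tau\|g-e_\tau\|^2\le R_\tau(g)-R_\tau(e_\tau)\le(1-c_\tau)\|g-e_\tau\|^2.\tag{2}
$$

Fix a known nonincreasing function $A:(0,1/2]\to(0,\infty)$ such that $cA(c)^2$ is nondecreasing. Let $\mathcal P$ be the convex set of distributions satisfying

$$
\mathbb E\{Y^2I(|Y|>A(c))\}\le cA(c)^2,\qquad0<c\le1/2.\tag{3}
$$

Our only distributional assumption is the following.

**(C1)** The conditional law of $Y$ given $X$ belongs to $\mathcal P$ almost surely.

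For bounded responses, $A$ can be constant. If $\mathbb E(|Y|^q\mid X)\le\sigma^q$ for some $q\ge2$, one may take $A(c)=\sigma c^{-1/q}$. Under the sub-exponential conditions of Gu and Zou (2019), a multiple of $2+\log(1/c)$ will do.

Put $A_\tau=A(c_\tau)$, $A_*=A(1/2)$ and

$$
I_\tau=[-2A_{\min(\tau,1/2)},\;2A_{\max(\tau,1/2)}].
$$

Both endpoints are nondecreasing in $\tau$, and $I_\tau\subset[-2A_\tau,2A_\tau]$. The letter $C$ denotes absolute constants whose value may change.

### 2.2 The aggregation algorithm

Take levels $\tau_1<\dots<\tau_K$. At level $\tau_l$ we are given a finite list of functions $f_{lj}$, with prior weights $\pi_{lj}>0$ satisfying $\sum_{l,j}\pi_{lj}\le1$. Set $\lambda_l=1/(1200A_{\tau_l}^2)$ and

$$
z_l(g,f,y)=\lambda_l\left\{\Psi_{\tau_l}(y-g)-\Psi_{\tau_l}(y-f)+\tfrac12c_{\tau_l}(f-g)^2\right\}.
$$

In place of the exponential function we use

$$
\Phi(z)=\begin{cases}1/(1-z),&z\le1/2,\\4z,&z>1/2.\end{cases}
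$$

This function is positive, increasing, convex and 4-Lipschitz. The resulting update is related to the second-order updates of Cesa-Bianchi et al. (2007) and Wintenberger (2017).

Given weights $W_{lj}>0$ and values $f_{lj}(x)\in I_{\tau_l}$, we reconcile the levels at $x$ by one of two rules.

**Rule I (no crossing).** Put

$$
v_l=\lambda_l\sum_jW_{lj},\qquad\bar f_l=\frac{\sum_jW_{lj}f_{lj}(x)}{\sum_jW_{lj}}.
$$

Return the minimizer of $\sum_lv_l(g_l-\bar f_l)^2$ subject to $g_1\le\dots\le g_K$.

The weights are not normalized within levels. A level at which the aggregate has fallen behind a candidate has a large $v_l$, so it gets priority when levels conflict.

**Rule II (a distribution).** For $g\in\mathbb R^K$, define

$$
G(g,y)=\frac{\sum_{l,j}W_{lj}\Phi\{z_l(g_l,f_{lj}(x),y)\}}{\sum_{l,j}W_{lj}}.
$$

Let $\mathcal Y=\{kA_*/N:k\in\mathbb Z,\ |k|\le N^2\}$. Let $\mathcal P_N$ be the polytope of probability vectors on $\mathcal Y$ that satisfy (3). Start from the point mass $Q_1=\delta_0$. For $t=1,\dots,T$, where $T=288N^6$, form the vector

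$$
G_t=\Big(G\big((e_{\tau_l}(Q_t))_{l\le K},\,y\big)\Big)_{y\in\mathcal Y},
$$

and let $Q_{t+1}$ be the Euclidean projection of $Q_t+G_t/(72N^5)$ onto $\mathcal P_N$. Return the curve $\tau\mapsto T^{-1}\sum_{t\le T}e_\tau(Q_t)$, and write $g_l$ for its value at $\tau_l$.

This rule solves a game by repeated play (Freund and Schapire, 1999), using projected gradient steps (Zinkevich, 2003).

**Algorithm 1: Simultaneous aggregation.**

1. Clip each $f_{lj}$ to $I_{\tau_l}$, and set $W_{lj,1}=\pi_{lj}$.
2. For $i=1,\dots,N$, let $g_i(x)$ be the output of the chosen rule with weights $W_{lj,i}$, and update
$$
W_{lj,i+1}=W_{lj,i}\,\Phi\{z_l(g_{i,l}(X_i),f_{lj}(X_i),Y_i)\}.
$$
3. Return $\hat e(x)=N^{-1}\sum_{i=1}^Ng_i(x)$.

Rule I takes time linear in the total length of the lists, by pooling adjacent violators. Rule II takes polynomially many convex projections. We have not optimized their number or any of the constants.

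### 2.3 Oracle inequalities

The first theorem makes no assumption on the candidates.

**Theorem 1.** *Assume (C1). Under Rule I, $\hat e_{\tau_1}(x)\le\dots\le\hat e_{\tau_K}(x)$ for every $x$. Under Rule II, there is a conditional distribution $\hat F_x$ such that $\hat e_\tau(x)=e_\tau(\hat F_x)$ for every $x$ and every $\tau\in(0,1)$. Under either rule, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R_{\tau_l}(\hat e_{\tau_l})\le R_{\tau_l}(f_{lj})+\frac{2400A_{\tau_l}^2}{N}\log\frac4{\delta\pi_{lj}}\qquad\text{for all }l,j.\tag{4}
$$

To cover all levels, suppose that $N\ge4$ is even, discarding one observation if necessary. Let $\tau_l=l/N$ for $1\le l<N$. Consider $M\ge1$ candidate curves $f_{j,\tau}(x)$ satisfying the following condition.

**(C2)** Each candidate is of one of two kinds:

- for every $x$, it is the expectile curve of a law in $\mathcal P$; or
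- it is arbitrary at the levels $\tau_l$, and at any other level it equals the function fitted at an adjacent grid level.

Candidates of the second kind may cross in any way.

Put $k_l=\min(l,N-l)$. The list at level $\tau_l$ contains the functions $f_{j,\tau_{l'}}$ with $|l'-l|\le1$, each with prior weight $1/(24Mk_l^2)$. It also contains the two constants $\pm A_{\tau_l}$, each with weight $1/(16k_l^2)$. The total weight is at most $\sum_l1/(4k_l^2)<1$.

**Theorem 2.** *Assume (C1) and (C2), and run Algorithm 1 on these lists with Rule II. For each $\delta\in(0,1)$, with probability at least $1-\delta$, the expectiles of $\hat F_x$ satisfy (1) simultaneously for all $\tau\in(0,1)$.*

**Remark 1.** The estimator is not randomized and does not depend on $\delta$. Bounds in expectation follow by integration. Bounds on $\|\hat e_\tau-e_\tau\|^2$ follow from (2), as in Gu and Zou (2019).

**Remark 2.** The tuning condition of Gu and Zou (2019) leads to a remainder of order at least $\log M/(Nc_\tau)$. For bounded responses the optimal risk is $O(c_\tau)$, so that bound is uninformative once $c_\tau\lesssim N^{-1/2}$. Inequality (1) remains informative down to $c_\tau\approx\log M/N$.

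### 2.4 Lower bounds

For $2\le q<\infty$, let $\mathcal P^q$ consist of the laws with $\mathbb E|Y|^q\le1$. Let $\mathcal P^\infty$ consist of the laws on $[-1,1]$. Then $\mathcal P^q\subset\mathcal P$ for $A(c)=c^{-1/q}$. Call a distribution of $(X,Y)$ *admissible* if its conditional laws belong to $\mathcal P^q$.

**Theorem 3.** *There is an absolute constant $\kappa>0$ with the following property. Let $2\le q\le\infty$, $N\ge1$, $0<p\le1/16$ and $J=[1-4p,\,1-p/2]$.*

*(a) For every $M\ge2$ there are $M$ candidates, each the expectile curve of conditional laws in $\mathcal P^q$, such that every estimator $\tilde e$, crossing or not, satisfies*

$$
\sup_{\tau\in J}\Big\{R_\tau(\tilde e_\tau)-\min_jR_\tau(f_{j,\tau})\Big\}\ge\kappa p^{-2/q}\min\left\{p,\frac{\log(M+Np)}N\right\}
$$

*with probability at least $1/4$ under some admissible distribution.*

*(b) For every $K\ge2$ there are $K$ levels in $J$, and a single candidate $f_l$ at each, such that every non-crossing estimator satisfies*

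$$
\max_l\big\{\mathbb ER_{\tau_l}(\tilde e_{\tau_l})-R_{\tau_l}(f_l)\big\}\ge\kappa p^{-2/q}\min\left\{p,\frac{\log K}N\right\}
$$

*under some admissible distribution.*

**Remark 3.** On $J$ we have $c_\tau\asymp p$ and $A_\tau^2\asymp p^{-2/q}$. At fixed confidence, part (a) therefore matches (1) on every such window with $p\ge1/N$. Lower levels follow by changing the sign of $Y$. In particular, for bounded responses the optimal rate of simultaneous aggregation is $\min\{1,\log(MN)/N\}$, whether or not the output must be a distribution.

Part (b) shows that removing the crossings of a single candidate can already cost $\log K/N$, even in expectation at one level. One case is left open: for non-crossing candidates, and with the expectation taken separately at each level, we do not know whether the $\log N$ term is needed.

## 3 Applications and Examples

### 3.1 Crossing: repair afterwards or aggregate jointly?

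There are two natural ways to obtain non-crossing aggregates. One can constrain the level-dependent weights, or one can repair the separate aggregates. Both can fail.

**Proposition 1.** *There are a bounded distribution of $(X,Y)$ and two candidate conditional distributions for which the following hold at the levels $1/4$ and $3/4$.*

*(a) Every non-crossing estimate of the form $w_{1,\tau}f_{1,\tau}(x)+w_{2,\tau}f_{2,\tau}(x)$ exceeds the risk of the best candidate by at least $1/8$ at one of the two levels.*

*(b) Suppose that AEREW is run at each level with a fixed positive tuning parameter and equal prior weights, and is followed by sorting or unweighted isotonic regression. Then the excess risk at level $3/4$ converges almost surely to a limit of at least $1/8$.*

By contrast, Theorem 2 with $M=1$ is a repair that protects every level. Any estimators fitted on the grid can be replaced by the expectiles of one conditional distribution, at an additive cost of order $A_\tau^2\log N/N$. For instance, suppose that the mean is linear while the other expectiles are not, as in the second simulation of Gu and Zou (2019). A single fitted distribution can then keep the parametric rate for its mean, up to a logarithm, together with the candidates' nonparametric rates at the other levels.

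### 3.2 Quantile regression

Rule I uses only the fact that $\psi_\tau(u)$ is nondecreasing in $\tau$. It therefore also applies to the check loss $\rho_\tau(u)=u\{\tau-I(u<0)\}$.

Suppose that $\mathbb E|Y|<\infty$ and that there are $M$ candidates at each of $K$ levels, all bounded by $B$. Run Algorithm 1 with Rule I, uniform prior weights, $I_\tau=[-B,B]$, $\lambda_l=\lambda$ and

$$
z_l(g,f,y)=\lambda\{\rho_{\tau_l}(y-g)-\rho_{\tau_l}(y-f)-s\}.
$$

**Corollary 1.** *The resulting quantile estimates do not cross. Put $L=\log(4MK/\delta)$. With probability at least $1-\delta$, at every level, their check risk exceeds that of the best candidate by at most*

*(a) $12L/(\mu N)$, if the conditional density of $Y$ is at least $\mu>0$ on $[-B,B]$, $\lambda=\mu/6$ and $s=0$;*

*(b) $48\lambda B^2+2L/(\lambda N)$, with no further assumption, if $0<\lambda\le1/(24B)$ and $s=48\lambda B^2$.*

For $L\le N$, the choice $\lambda=\sqrt{L/N}/(24B)$ in (b) gives a remainder of order $B\sqrt{L/N}$.

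## Appendix: Proofs

We repeatedly use the fact that $a\mapsto\mathbb E_P\psi_\tau(Y-a)$ decreases with slope

$$
\tau P(Y>a)+(1-\tau)P(Y\le a)\ge c_\tau.\tag{5}
$$

**Lemma 1.** *If $P\in\mathcal P$, then $\mathbb E_PY^2\le3A_*^2/2$ and $e_\tau(P)\in I_\tau$. For $1/2\le\tau\le\tau'<1$,*

$$
0\le e_{\tau'}(P)-e_\tau(P)\le4A_\tau(\tau'-\tau)/c_{\tau'}.\tag{6}
$$

*Under (C1), clipping a function to $I_\tau$ does not increase $R_\tau$.*

*Proof.* The moment bound follows from (3) with $c=1/2$. Hence $\mathbb E|Y|\le5A_*/4$.

By symmetry, let $\tau\ge1/2$. Write $m=\mathbb EY$ and $e=e_\tau(P)$. The expectile equation is

$$
c_\tau(e-m)=(2\tau-1)\mathbb E(Y-e)_+.
$$

Thus $e\ge m\ge-2A_*$. If $e>A_\tau$, then $(y-e)_+\le y^2I(y>A_\tau)/(4A_\tau)$. By (3), $e\le m+A_\tau/4\le2A_\tau$.

Next, $\mathbb E\psi_{\tau'}(Y-e)=(\tau'-\tau)\mathbb E|Y-e|$ lies in $[0,4A_\tau(\tau'-\tau)]$. Together with (5), this gives (6). The last assertion holds because the conditional risk is convex and has its minimizer in $I_\tau$. ∎

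The next lemma allows us to average forecasts and still obtain a distribution. Its first step is a form of the dual representation of expectiles (see Bellini et al., 2014).

**Lemma 2.** *A finite average of expectile curves of laws with finite means is the expectile curve of a law with finite mean.*

*Proof.* Put $u=2\tau-1$. The expectile equation says that

$$
e_\tau=m+ur(u),\qquad r(u)=\mathbb E|Y-e_\tau|.
$$

For a point mass, $r\equiv0$. Otherwise $r>0$, and we claim that

$$
1/r\text{ is concave on }(-1,1),\qquad(1-|u|)r(u)\to0\text{ as }|u|\to1.\tag{7}
$$

For a measurable $\phi$ with $|\phi|\le1$, put $\alpha=\mathbb E\{\phi(Y)(Y-m)\}$ and $s=-\mathbb E\phi(Y)$. Then $r(u)\ge\alpha+sur(u)$, with equality for $\phi(y)=\operatorname{sign}(y-e_\tau)$. Therefore $1/r(u)$ is the minimum of the affine functions $(1-su)/\alpha$ with $\alpha>0$, and is concave.

Also, $(1-u)r(u)=2\mathbb E(Y-e_\tau)_+$. Let $u\uparrow1$. If $e_\tau$ stays bounded, the left side tends to zero. If $e_\tau\to\infty$, the right side does. The other endpoint is symmetric, which proves (7).

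The harmonic mean is concave and coordinatewise increasing on the positive orthant. Hence an average of expectile curves is either constant, or equal to $m+ur(u)$ for a positive $r$ satisfying (7). In the first case a point mass will do. In the second, define

$$
H(v)=\sup_{|s|\le1}\Big\{sv+\inf_{|u|<1}(1-su)r(u)\Big\}.\tag{8}
$$

This function is finite, convex and 1-Lipschitz. Moreover, $H(v)\ge|v|$ and $H(ur(u))\le r(u)$.

A supporting line of $1/r$ at $u_0$ is positive on $(-1,1)$, so it has the form $(1-su)/\alpha$ with $|s|\le1$ and $\alpha>0$. For this $s$, the infimum in (8) is attained at $u_0$. Thus $H(u_0r(u_0))=r(u_0)$.

The function $H(v)-v$ is nonnegative and nonincreasing, and it takes the values $(1-u)r(u)$. By (7), it tends to zero as $v\to\infty$. Similarly, $H(v)+v\to0$ as $v\to-\infty$. Therefore $(1+H'_+)/2$ is the distribution function of a variable $Z$. Integration gives

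$$
\mathbb E(Z-v)_+=\frac{H(v)-v}2,\qquad\mathbb E(v-Z)_+=\frac{H(v)+v}2.
$$

Hence $\mathbb EZ=0$ and $\mathbb E|Z-ur(u)|=r(u)$. The expectile curve of $m+Z$ is thus $m+ur(u)$. ∎

By continuity, $s$ and $u$ can be restricted to rational values in (8). The law constructed above therefore depends measurably on $m$ and $r$.

**Lemma 3.** *Fix $l$, and let $g,f\in I_{\tau_l}$ and $Y\sim Q\in\mathcal P$. Then $z=z_l(g,f,Y)$ satisfies*

$$
\mathbb E\Phi(z)\le1+2\lambda_l(f-g)\,\mathbb E\psi_{\tau_l}(Y-g),\tag{9}
$$

$$
\mathbb E\{1/\Phi(z)\}\le1-\lambda_l\,\mathbb E\{\Psi_{\tau_l}(Y-g)-\Psi_{\tau_l}(Y-f)\}.\tag{10}
$$

*Proof.* Drop the level from the notation. Put $d=f-g$, so that $|d|\le4A$, and define

$$
\xi=d\,\psi(Y-g),\qquad b=\Psi(Y-f)-\Psi(Y-g)+2\xi.
$$

Taylor's formula gives $cd^2\le b\le d^2$. Consequently,

$$
z=\lambda(2\xi-b'),\qquad b'=b-cd^2/2\in[b/2,b].
$$

Let $w=|\tau-I(Y<g)|$. Within distance $|Y-g|$ of the point $Y-g$, the second derivative of $\Psi$ equals $2w$. The integral form of the Taylor remainder therefore gives

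$$
b\ge w\min(|d|,|Y-g|)^2.
$$

On $\{|Y|\le A\}$ we have $|Y-g|\le3A$, and so $\xi^2\le16A^2b$. On $\{|Y|>A\}$ we have $|Y-g|\le3|Y|$, and (3) gives

$$
\mathbb E\{\xi^2I(|Y|>A)\}\le9A^2cd^2.\tag{11}
$$

Thus $\mathbb E\xi^2\le25A^2\mathbb Eb$. Since $b^2\le16A^2b$, Minkowski's inequality yields $\mathbb Ez^2\le196\lambda^2A^2\mathbb Eb$. Now $\Phi(z)\le1+z+3z^2$ for all real $z$, so

$$
\mathbb E\Phi(z)\le1+2\lambda\mathbb E\xi-\lambda\left(\tfrac12-588\lambda A^2\right)\mathbb Eb.
$$

As $\lambda A^2=1/1200$, this proves (9).

For (10), use $1/\Phi(z)\le1-z+(z-1/2)_+$. On $\{|Y|\le A\}$ we have $z\le2\lambda\xi\le24\lambda A^2<1/2$. Elsewhere, $(z-1/2)_+\le z_+^2/2\le2\lambda^2\xi^2$. By (11),

$$
\mathbb E(z-1/2)_+\le18\lambda^2A^2cd^2\le\lambda cd^2/2.
$$

This is cancelled by the last term in the definition of $z$, which proves (10). ∎

**Lemma 4.** *Both rules return values $g_l\in I_{\tau_l}$ such that $\mathbb E_QG(g,Y)\le1+1/N$ for every $Q\in\mathcal P$.*

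*Proof.* Consider Rule I. The max–min formula for isotonic regression gives

$$
\min_{k\ge l}\bar f_k\le g_l\le\max_{k\le l}\bar f_k.
$$

The endpoints of $I_\tau$ are nondecreasing, so $g_l\in I_{\tau_l}$.

Let $\mathcal B$ be a maximal block on which $g$ is constant. If $(\gamma_l)_{l\in\mathcal B}$ is nondecreasing, then adding $\epsilon\gamma_l$ on this block preserves monotonicity for small $\epsilon>0$. Optimality therefore implies

$$
\sum_{l\in\mathcal B}v_l(\bar f_l-g_l)\gamma_l\le0.
$$

For any $y$, the sequence $\gamma_l=\psi_{\tau_l}(y-g_l)$ is nondecreasing on $\mathcal B$. Summing over blocks gives

$$
\sum_lv_l(\bar f_l-g_l)\psi_{\tau_l}(y-g_l)\le0\qquad\text{for all }y.\tag{12}
$$

Multiply (9) by $W_{lj}$, sum over $l$ and $j$, and apply (12). The result is $\mathbb E_QG(g,Y)\le1$.

Now consider Rule II. Lemma 1 gives $g_l\in I_{\tau_l}$. The function $G$ is convex in its first argument, because each $z_l$ is convex in $g_l$ and $\Phi$ is convex and increasing. On $\prod_lI_{\tau_l}$ we have $|\partial z_l/\partial y|\le8\lambda_lA_{\tau_l}$. Thus $G$ is Lipschitz in $y$ with constant at most $1/(30A_*)$.

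Since $G(\cdot,0)\le2$, the entries of $G_t$ lie in $[0,3N]$. There are at most $3N^2$ entries, so $|G_t|_2\le6N^2$. Applying (9) at the expectiles of $Q_t$ gives $\langle G_t,Q_t\rangle\le1$.

Put $\eta=1/(72N^5)$. For every $Q'\in\mathcal P_N$,

$$
|Q_{t+1}-Q'|_2^2\le|Q_t-Q'|_2^2-2\eta\langle G_t,Q'-Q_t\rangle+36\eta^2N^4.
$$

Sum over $t$, and use $|Q_1-Q'|_2^2\le2$ and the convexity of $G$. This gives

$$
\mathbb E_{Q'}G(g,Y)\le\frac1T\sum_t\langle G_t,Q'\rangle\le1+\frac1{\eta T}+18\eta N^4=1+\frac1{2N}.
$$

Finally, let $Y\sim Q\in\mathcal P$, and round $Y$ towards zero to the nearest point $Y'\in\mathcal Y$. The law of $Y'$ belongs to $\mathcal P_N$, and

$$
\mathbb E|Y-Y'|\le\frac{A_*}N+\frac{\mathbb EY^2}{4NA_*}\le\frac{2A_*}N.
$$

Rounding therefore changes the expectation of $G$ by at most $1/(15N)$. ∎

**Proof of Theorem 1.** An average of nondecreasing vectors is nondecreasing, which settles the assertion about Rule I. The assertion about Rule II follows from Lemma 2. By Lemma 1, it suffices to prove (4) for the clipped candidates.

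Apply Lemma 4 conditionally on $X_i$ and the first $i-1$ observations. The expected total weight grows by at most a factor $1+1/N$ at each step. Hence $V=\sum_{l,j}W_{lj,N+1}$ satisfies $\mathbb EV\le3$.

Put $\Delta_{lj,i}=R_{\tau_l}(g_{i,l})-R_{\tau_l}(f_{lj})$, which depends only on the first $i-1$ observations. By (10), the conditional expectation of $W_{lj,i}/W_{lj,i+1}$ given those observations is at most $\exp(-\lambda_l\Delta_{lj,i})$. Therefore

$$
U_{lj}=\frac{\pi_{lj}}{W_{lj,N+1}}\exp\Big(\lambda_l\sum_{i=1}^N\Delta_{lj,i}\Big)
$$

has expectation at most one. By Markov's inequality, with probability at least $1-\delta$, both $V\le6/\delta$ and $\sum_{l,j}\pi_{lj}U_{lj}\le2/\delta$. On this event,

$$
\exp\Big(\lambda_l\sum_i\Delta_{lj,i}\Big)\le\frac{U_{lj}V}{\pi_{lj}}\le\frac{12}{(\delta\pi_{lj})^2}\qquad\text{for all }l,j.
$$

Take logarithms and use the convexity of $R_{\tau_l}$ to obtain (4). ∎

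**Proof of Theorem 2.** Work on the event on which (4) holds for the clipped lists. By symmetry, it suffices to treat $\tau\ge1/2$. Write $c=c_\tau$, $A=A_\tau$ and $L=\log(2/\delta)$.

For $\tau_l\ge1/2$, condition (3) and Lemma 1 show that the constant $A_{\tau_l}$ has risk at most $Cc_{\tau_l}A_{\tau_l}^2$. Comparing with this constant in (4) gives

$$
R_{\tau_l}(\hat e_{\tau_l})\le CA_{\tau_l}^2(k_l+L)/N.\tag{13}
$$

Suppose first that $1/2\le\tau_l\le\tau\le\tau_{l+1}$ with $l\le N-2$. Then $c_{\tau_{l+1}}\ge c/2$, $k_l\le2Nc$, $A_{\tau_l}\le A$ and $A_{\tau_{l+1}}\le\sqrt2A$. For functions $g,g'$ bounded by $3A$, we have

$$
|R_\tau(g)-R_{\tau_l}(g)|\le\mathbb E\{Y-g(X)\}^2/N\le CA^2/N,\tag{14}
$$

and

$$
0\le g'-g\le\frac{8A}{Nc}\quad\Longrightarrow\quad R_\tau(g')\le R_\tau(g)+CA^2/N.\tag{15}
$$

The implication holds because $\partial_a\Psi_\tau(y-a)\le2c(a-y)_+$.

The curve $\hat e$ is an average of expectile curves from $\mathcal P$, so it satisfies (6). Hence (14) and (15) give

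$$
R_\tau(\hat e_\tau)\le R_{\tau_l}(\hat e_{\tau_l})+CA^2/N.\tag{16}
$$

Fix $j$. The list at $\tau_l$ contains a function $f$ with $R_\tau(f)\le R_\tau(f_{j,\tau})+CA^2/N$. For a candidate of the second kind, take $f=f_{j,\tau}$. For one of the first kind, take $f=f_{j,\tau_{l+1}}$ and use (6) and (15).

Let $f'$ and $f''$ be $f$ clipped to $I_\tau$ and to $I_{\tau_l}\subset I_\tau$, respectively. By Lemma 1 and (14),

$$
R_{\tau_l}(f'')\le R_{\tau_l}(f')\le R_\tau(f')+CA^2/N\le R_\tau(f)+CA^2/N.
$$

Combining this with (4) and (16) gives

$$
R_\tau(\hat e_\tau)\le R_\tau(f_{j,\tau})+CA^2\{\log(M+Nc)+L\}/N.
$$

On the other hand, (13) and (16) give $R_\tau(\hat e_\tau)\le CA^2(c+L/N)$. Risks are nonnegative, so these two bounds imply (1).

If $\tau>\tau_{N-1}$, then $c<1/N$ and $\hat e_\tau\ge\hat e_{\tau_{N-1}}$. By (13),

$$
R_\tau(\hat e_\tau)\le2R_{\tau_{N-1}}(\hat e_{\tau_{N-1}})+c\,\mathbb E\{Y-\hat e_\tau(X)\}^2\le CA^2L/N.
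$$

This proves (1) at the remaining levels. ∎

**Proof of Theorem 3.** Every response law below is supported on $[0,1]$ and gives mass at most $3p$ to $(0,1]$. Multiplying responses and candidates by $(3p)^{-1/q}$ puts these laws in $\mathcal P^q$ and multiplies all risks by $(3p)^{-2/q}$. It therefore suffices to prove the bounds without the factor $p^{-2/q}$.

*The common construction.* For $0<\beta\le1$, let

$$
P_0=(1-2p)\delta_0+p\,\mathrm{Unif}[0,1]+p\delta_1,\qquad P_\pm=P_0\pm p\beta(\delta_1-\delta_0).
$$

Each $a\in[1/3,2/3]$ is the expectile of $P_0$ at the level $\tau(a)$ given by

$$
1-\tau(a)=\frac{\mathbb E_{P_0}(Y-a)_+}{\mathbb E_{P_0}|Y-a|}.
$$

The numerator lies in $[p/3,p]$ and the denominator in $[1/4,2/3]$. Thus $\tau(a)\in J$, and $\tau(a)$ is strictly increasing.

Put $b_\pm(a)=e_{\tau(a)}(P_\pm)$. We have $\pm\mathbb E_{P_\pm}\psi_{\tau(a)}(Y-a)\in[p\beta/3,\,2p\beta/3]$. On $[0,1]$, the slope (5) lies in $[p/2,7p]$. Hence

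$$
\beta/21\le\pm\{b_\pm(a)-a\}\le4\beta/3.\tag{17}
$$

Let $X$ be uniform on $\{-1,1\}^D$. Under $\mathbb P_0$, the response has law $P_0$ independently of $X$. Under $\mathbb P_\nu$, $1\le\nu\le D$, its conditional law is $P_+$ or $P_-$ according to the sign of $x_\nu$. The one-observation likelihood ratio is $1+x_\nu\zeta(y)$, where

$$
\chi:=\mathbb E_{P_0}\zeta^2=p\beta^2+\frac{p^2\beta^2}{1-2p}\le2p\beta^2.
$$

Thus the likelihood ratios $\Lambda_\nu$ of the whole sample satisfy

$$
\mathbb E_0\Lambda_\nu\Lambda_{\nu'}=\{1+\chi I(\nu=\nu')\}^N.\tag{18}
$$

*Part (a).* Divide $[1/3,2/3]$ into $k$ intervals with centres $a_l$ and half-width $h=1/(6k)$. Put $\tau_l=\tau(a_l)$. Fix a smooth function $\varphi$ supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Let $\varphi_l(y)=\varphi((y-a_l)/h)$.

For $\omega\in\{-1,1\}^k$, write $b_l=b_{\omega_l}(a_l)$ and define

$$
Q_\omega(dy)=P_0(dy)+p\sum_l\gamma_l\varphi_l''(y)\,dy,\qquad
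\gamma_l=-\frac{\mathbb E_{P_0}\psi_{\tau_l}(Y-b_l)}{p(2\tau_l-1)}.
$$

The expectile equation under $P_\pm$ shows that the numerator is at most $p\beta$ in absolute value. Since $\tau_l\ge3/4$, we have $|\gamma_l|\le2\beta$.

There is thus an absolute constant $\kappa_0\le1/16$ such that, whenever $\beta k^2\le\kappa_0$, the measure $Q_\omega$ is a probability law and $|b_l-a_l|\le h/2$. Integration by parts gives

$$
\int\psi_\tau(y-b)\varphi_l''(y)\,dy=(2\tau-1)\varphi_l(b).
$$

It follows that $e_{\tau_l}(Q_\omega)=b_{\omega_l}(a_l)$ for every $l$.

Take $D=k(M-1)$ and index the coordinates of $x$ by pairs $(l,j)$. For $j<M$, candidate $j$ is the expectile curve of $Q_\omega$ with $\omega=(x_{lj})_{l\le k}$. Candidate $M$ is that of $P_0$. Under $\mathbb P_0$, candidate $M$ is exact at every level. Under $\mathbb P_{(l,j)}$, candidate $j$ is exact at level $\tau_l$.

Choose

$$
\beta=\frac{\kappa_0}4\min\left\{1,\frac{\log(M+Np)}{Np}\right\}^{1/2},\qquad k=\left\lfloor\sqrt{\kappa_0/\beta}\right\rfloor.
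$$

Then $k\ge\{Np/\log(M+Np)\}^{1/4}$. We claim that $\log(M+Np)\le18\log(1+D)$.

- If $Np\le M^2$, the left side is at most $3\log M$, and $M\le1+D$.
- Otherwise $Np>4$ and $\log(M+Np)\le\log(2Np)\le(Np)^{2/3}$. So $k\ge(Np)^{1/12}$, and $\log(2Np)\le18\log k$.

Consequently $N\chi\le\log(1+D)$. By (18), the mixture $\bar{\mathbb P}=D^{-1}\sum_\nu\mathbb P_\nu$ has chi-squared divergence $\{(1+\chi)^N-1\}/D\le1$ from $\mathbb P_0$. Their total variation distance is therefore at most $1/2$.

Let $E$ be the event that $\|\tilde e_{\tau_l}-a_l\|<\beta/42$ for every $l$. Either $\mathbb P_0(E^c)\ge1/4$, or $\mathbb P_{(l,j)}(E)\ge1/4$ for some $(l,j)$. In both cases, by (17), with probability at least $1/4$ the estimation error is at least $\beta/42$ at a level where some candidate is exact. By (2), the excess risk there is at least $(p/2)(\beta/42)^2$. This proves (a).

*Part (b).* Take $D=K$ and $\beta^2=\min\{1,\log K/(16Np)\}$. Choose $a_1<\dots<a_K$ in a subinterval of $[1/3,2/3]$ of length $\beta/21$. Put $\tau_l=\tau(a_l)$ and $f_l(x)=b_{x_l}(a_l)$. Under $\mathbb P_l$, the function $f_l$ is the true expectile at level $\tau_l$.

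Let $l<l'$. On the set $\{x_l=1,\ x_{l'}=-1\}$, which has probability $1/4$, (17) gives $f_l-f_{l'}\ge\beta/21$. Every non-crossing estimate therefore satisfies

$$
\|\tilde e_{\tau_l}-f_l\|+\|\tilde e_{\tau_{l'}}-f_{l'}\|\ge\beta/42.
$$

Hence the events $E_l=\{\|\tilde e_{\tau_l}-f_l\|<\beta/84\}$ are disjoint. By (18), $\operatorname{var}_0(\Lambda_l)\le K^{1/8}-1\le K/8$. The Cauchy–Schwarz inequality gives

$$
\frac1K\sum_l\mathbb P_l(E_l)\le\frac1K\sum_l\Big[\mathbb P_0(E_l)+\sqrt{K\,\mathbb P_0(E_l)/8}\Big]\le\frac1K+\frac1{\sqrt8}<\frac78.
$$

Thus $\mathbb P_l(E_l^c)\ge1/8$ for some $l$. By (2), the expected excess risk at that level is at least $(p/16)(\beta/84)^2$. ∎

**Proof of Proposition 1.** Let $X$ be uniform on $\{-1,1\}$. Given $X=1$, let $Y=\pm4$ with equal probabilities. Given $X=-1$, let $Y=-1$. The candidates are the point masses at $x$ and at $-x$, so $f_{1,\tau}(x)=x$ and $f_{2,\tau}(x)=-x$. Their risks are as follows.

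| Level | $f_1$ | $f_2$ |
|---|---|---|
| $1/4$ | $21/4$ | $19/4$ |
| $3/4$ | $13/4$ | $23/4$ |

An estimate in (a) has the form $a_\tau x$. To avoid crossing at both values of $x$, it must have $a_{1/4}=a_{3/4}=a$. Its two risks then add up to

$$
\mathbb E(Y-aX)^2=8+\frac{a^2+(a-1)^2}2\ge8+\frac14.
$$

The two best candidate risks add up to $8$, which proves (a).

By the strong law of large numbers, AEREW converges to $f_2$ at level $1/4$ and to $f_1$ at level $3/4$. These cross only at $x=-1$, where they give the pair $(1,-1)$. Sorting replaces it by $(-1,1)$, and isotonic regression by $(0,0)$. The risk at level $3/4$ increases by $1/2$ and $1/8$, respectively. Both operations are continuous, so (b) follows. ∎

**Proof of Corollary 1.** Now let $\psi_\tau(u)=\tau-I(u<0)$, which is again nondecreasing in $\tau$, so (12) holds. For $g,f\in[-B,B]$, put $d=f-g$ and $r=\rho_\tau(Y-g)-\rho_\tau(Y-f)$. Then $|r|\le|d|\le2B$, and convexity gives $r\le d\,\psi_\tau(Y-g)$. All expectations below are conditional on $X$.

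In (a), the density bound gives $\mathbb Er\le d\,\mathbb E\psi_\tau(Y-g)-\mu d^2/2$. Also $3z^2\le\lambda\mu d^2/2$, and $|z|\le1/6$ because $2B\mu\le1$. In (b), $|z|\le4\lambda B\le1/6$ and $3z^2\le\lambda s$. In both cases,

$$
\mathbb E\Phi(z)\le1+\lambda d\,\mathbb E\psi_\tau(Y-g),\qquad\mathbb E\{1/\Phi(z)\}=1-\lambda(\mathbb Er-s).
$$

These replace (9) and (10). The proof of Theorem 1, with $\Delta_{lj,i}-s$ in place of $\Delta_{lj,i}$, bounds the excess risk by $s+2L/(\lambda N)$. ∎
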